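\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ia}{I_{\mathrm a}}
\newcommand{\Ih}{I_{\mathrm h}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\ds}{d_{\mathrm{safe}}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Critical Penetration Rate in the Optimal Control\\ of Mixed-Autonomy Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

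\begin{abstract}
We study the least total squared acceleration that autonomous vehicles (AVs) with bounded headway can achieve in a platoon of $L$ vehicles, whose human drivers obey one nonlinear Bando-follow-the-leader law. The platoon starts in equilibrium, its leader passes from one speed to another, the horizon is long compared with $L$, and AV speeds are confined to a compact range of equilibrium speeds. The problem has a sharp threshold at the penetration rate $p_c=\Delta/(\Delta+D)$. Here $D$ is the width of the allowed AV headway interval, and $\Delta$ is the distance of the human equilibrium headway curve from its concave envelope (convex, if the leader speeds up). The threshold does not depend on whether the drivers are string stable. Below it, every placement and every control, even with full preview, costs at least $cL$. Above it, the optimal cost is $(\kappa(p)+o(1))\log L$, where $\kappa(p)$ is the value of a one-dimensional convex problem. The upper bound covers periodic and random placements. It uses a fixed number of AVs at the head of the platoon and lets the AVs choose their initial headways. In the same setting we find the threshold for smoothing all leaders in a given speed range with one causal policy.
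\end{abstract}

\section{Introduction}
Stop-and-go waves can form on a road with no bottleneck \cite{sugiyama}, and a few autonomous vehicles (AVs) can damp them \cite{stern}. An AV does this by letting the gap ahead of it open and close. Safety bounds that gap from below and throughput bounds it from above, so each AV can absorb only so much. This raises the question of how many AVs a long line of human-driven vehicles (HVs) needs.

Alanqary, Bayen, Gong, Gollakota, Keimer and Pandian \cite{source} proposed optimal control as a benchmark for this question. They minimize the total squared acceleration of a nonlinear platoon behind a known leader, with every AV headway kept in an interval $[\ds,d_{\max}]$. They prove that minimizers exist under the lower headway constraint, and they compute local minimizers for twenty vehicles. In their computations, additional AVs bring diminishing returns, and at low penetration little is lost if only the AVs' own accelerations are optimized.

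Here we analyze this problem for long platoons. We assume an equilibrium start and a long horizon, and we confine AV speeds to a compact range of equilibrium speeds. Let $H(v)$ be the equilibrium headway of an HV at speed $v$, and let $D=d_{\max}-\ds$. Suppose that the leader slows from $v^-$ to $v^+$. Let $\Delta$ be the largest distance between $H$ and its concave envelope on $[v^+,v^-]$. (If the leader speeds up, use the convex envelope.) We prove that the critical fraction of AVs is
\[
p_c=\frac{\Delta}{\Delta+D}.
\]
\begin{itemize}
\item If $p<p_c$, a positive fraction of the HVs undergo accelerations bounded away from zero, and a platoon of $L$ vehicles costs at least $cL$. This holds for all placements and all controls, however gently the leader drives.
\item If $p>p_c$, the optimal cost is $(\kappa(p)+o(1))\log L$, where $\kappa$ is given by a variational formula and is convex in $p$. The upper bound requires a fixed number of AVs directly behind the leader, a sufficiently even (for instance periodic or random) placement of the others, and free choice of the initial AV headways.
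\end{itemize}
Under the latter conditions we prove two further results. Above a second explicit threshold, one policy without preview gives the $i$-th vehicle an acceleration $O(1/i)$, for all times and all leaders in a given speed range. Below that threshold no control can do so. Finally, if $p>p_c$ and the runs of consecutive HVs have bounded length, optimizing the AVs alone is asymptotically optimal for the whole platoon.

\subsection{Traffic Modeling}
We use the Bando-follow-the-leader (Bando-FtL) model, whose well-posedness is due to Gong and Keimer \cite{gong}. Cao, Gong and Keimer \cite{cao} obtained time-uniform headway bounds, including a lower bound for infinite platoons and an upper bound for one follower. We need two-sided bounds that are uniform along the platoon. We get them from an invariant region, one side of which is a level set of the Aw--Rascle invariant \cite{aw}.

The model is string unstable at headway $h$ when $2V'(h)>\alpha+2\beta/h^2$, in the notation of \eqref{eq:hv} below. We make no assumption on this inequality, and $\alpha,\beta$ enter neither $p_c$ nor $\kappa$. What limits the AVs is the nonlinear steepening of waves.

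\subsection{Penetration rates for traffic control through autonomous vehicles}
On a ring, one AV can stabilize uniform flow \cite{cui,zheng,hpt}. The closest earlier work is that of Wu, Bayen and Mehta \cite{wu}. They maximize the number of HVs that one linear controller can make string stable under safety and performance constraints, and they find a rate of about $6\%$ numerically. Bahavarnia and Taha \cite{bt1,bt2} bound the rate needed by identical AVs with bounded gains. Hayat, Piccoli and Xiang \cite{hpx} find the critical share of stable drivers on a ring, and Korbmacher and Tordeux \cite{kt} optimize the allocation of time gaps. These thresholds come from the linearization at an equilibrium. Moln\'ar and Orosz \cite{molnar} study nonlinear effects for specific feedback laws. We know of no earlier threshold for a nonlinear platoon that is sharp among all controls. Ours vanishes when $H$ is affine, so linearization cannot detect it.

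Several ingredients are classical. Envelopes of $H$ describe the shocks of kinematic wave theory \cite{oleinik}, Legendre transforms underlie its variational form \cite{daganzo}, and an affine $H$ translates trajectories without distortion \cite{newell}. Broadcasting the leader's motion is a known remedy for string instability \cite{seiler}, and kernel averages of downstream speeds are used for AV planning in \cite{fu}. We offset exponential growth by an approximate solution of high order, as Grenier did for fluid instabilities \cite{grenier}. The main new step is a Legendre-transform inequality for the exact controlled ODE system (Lemma~\ref{lem:budget}), together with controls that attain it asymptotically.

\subsection{Outline}
Section~\ref{sec:setup} states the problem, and Section~\ref{sec:model} collects estimates for the human drivers. Section~\ref{sec:analysis} contains the main theorems and the lower bounds. Section~\ref{sec:real} constructs the controls. Section~\ref{sec:inst} treats examples and greedy optimization.

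\section{Problem Setup}\label{sec:setup}
The vehicles $1,\dots,L$ are split into AVs $\Ia$ and HVs $\Ih$. They follow a leader $x_0=x_\ell$. Vehicle $i$ has length $l$, position $x_i$, speed $v_i=\dot x_i$, acceleration $a_i=\dot v_i$ and headway $h_i=x_{i-1}-x_i-l$. Among the first $n$ vehicles there are $M_n$ AVs and $N_n$ HVs.

\begin{assumption}[Human drivers]
For $i\in\Ih$,
\begin{equation}\label{eq:hv}
\dot v_i=\alpha\big(V(h_i)-v_i\big)+\beta\,\frac{v_{i-1}-v_i}{h_i^2},
\end{equation}
where $\alpha,\beta>0$ and $V\in C^\infty((0,\infty))$ is bounded and nonnegative with $V'>0$. We write $(V_0,V_\infty)$ for the range of $V$ and $H=V^{-1}$.
\end{assumption}

\begin{assumption}[Constraints on the AVs]
Fix $0<\ds<d_{\max}$, $a_{\min}<0<a_{\max}$ and a compact interval $\cW\subset(V_0,V_\infty)$. For $i\in\Ia$ we require
\begin{equation}\label{eq:con}
\ds\le h_i\le d_{\max},\qquad v_i\in\cW,\qquad a_{\min}\le a_i\le a_{\max}.
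\end{equation}
We set $D=d_{\max}-\ds$.
\end{assumption}

\begin{assumption}[The leader]\label{ass:leader}
We have $x_\ell(0)=0$. The speed $v_\ell$ is Lipschitz on $[0,\infty)$, satisfies $a_{\min}\le\dot v_\ell\le a_{\max}$, and takes values in a nondegenerate compact interval $\cR$ contained in the interior of $\cW$. Put $v^-=v_\ell(0)$. The leader is a \emph{transition} if, after some finite time, $v_\ell$ equals a constant $v^+\ne v^-$.
\end{assumption}

\begin{definition}[Admissible motions and the optimal control problem]
Let $T\in(0,\infty]$. A motion up to time $T$ is \emph{admissible} if it satisfies \eqref{eq:hv} and \eqref{eq:con}, all vehicles start at speed $v^-$, and all HVs start at headway $H(v^-)$. The AV accelerations and the initial AV headways are the decision variables. We set
\begin{equation}\tag{OCP}
J_i=\int_0^Ta_i^2\dd t,\qquad J=\sum_{i=1}^LJ_i,\qquad J^*(L,T)=\inf_{\text{admissible motions}}J .
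\end{equation}
All trajectories are extended to $t<0$ at constant speed $v^-$.
\end{definition}

\begin{remark}[Comparison with \cite{source}]
The dynamics, objective and headway constraints are those of \cite[Section 6]{source}. There the initial state is prescribed and AV speeds need only be nonnegative. The window $\cW$ is our addition. It is arbitrary and affects neither $p_c$ nor $\kappa$. Our lower bounds hold for every choice of the initial AV headways.
\end{remark}

\begin{definition}[Arrangements of rate $p$]\label{def:arr}
Let $p\in(0,1]$. A sequence $\omega_1,\omega_2,\dots\in\{0,1\}$ is an \emph{arrangement of rate $p$} if there is $\Gamma$ such that, for all $n\ge0$,
\[
B_n:=\sum_{k=1}^n(\omega_k-p)\quad\text{satisfies}\quad |B_n|\le\Gamma n^{2/3},
\]
and index $n$ is followed by at most $\Gamma\log(n+2)$ consecutive zeros. In the platoon with arrangement $\omega$ and \emph{escort} $m\ge0$, vehicles $1,\dots,m$ are AVs, and vehicle $m+n$ is an AV exactly when $\omega_n=1$.
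\end{definition}

Periodic sequences of mean $p$ qualify. So does almost every sequence of independent Bernoulli$(p)$ variables, by Hoeffding's inequality and the Borel--Cantelli lemma.

Throughout, $c$ and $C$ are positive constants that do not depend on $L$, $T$, the vehicle index or the motion.

\section{Traffic Modeling}\label{sec:model}
Since $\dot h_i=v_{i-1}-v_i$, equation \eqref{eq:hv} is equivalent to
\begin{equation}\label{eq:ar}
\frac{\mathrm d}{\mathrm dt}\Big(v_i+\frac\beta{h_i}\Big)=\alpha\big(V(h_i)-v_i\big).
\end{equation}

\begin{lemma}[Bounds that are uniform along the platoon]\label{lem:inv}
There are $0<\lambda<\Lambda$, depending only on $\alpha,\beta,V,\cW$, such that $\cW\subset[V(\lambda),V(\Lambda)]$ and every HV in an admissible motion satisfies $\lambda\le h_i\le\Lambda$ and $V(\lambda)\le v_i\le V(\Lambda)$.
\end{lemma}
\begin{proof}
Let $\lambda$ maximize $V(h)+\beta/h$ over $[1/R,\infty)$, and let $\Lambda$ maximize $\alpha h/4-V(h)$ over $[1,R]$. Since $V$ is bounded, $\lambda\to0$ and $\Lambda\to\infty$ as $R\to\infty$. Fix $R$ so large that
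\[
\frac\beta\lambda-V_\infty>\frac{\beta}{\min_\cW H},\qquad
\Lambda-\frac{2V_\infty}\alpha>\max\Big\{1,\ \max_\cW H,\ \sqrt{2\beta/\alpha}\Big\}.
\]
Put $c_-=V(\lambda)$ and $c_+=V(\Lambda)$. Consider the set of $(h,v)$ with $h>0$ and
\[
c_-\le v\le c_+,\qquad v+\frac\beta h\le c_-+\frac\beta\lambda,\qquad h\le\Lambda-\frac2\alpha(c_+-v).
\]
It contains $(H(v),v)$ for all $v\in\cW$, and $\lambda\le h\le\Lambda$ on it. We show that it is invariant whenever the predecessor's speed $u(t)$ lies in $[c_-,c_+]$.

On $v=c_-$ both terms of \eqref{eq:hv} are nonnegative, and on $v=c_+$ both are nonpositive. On $v+\beta/h=c_-+\beta/\lambda$, the right side of \eqref{eq:ar} equals $\alpha(V(h)+\beta/h-V(\lambda)-\beta/\lambda)\le0$. On the last side, $h^2\ge2\beta/\alpha$, and the choice of $\Lambda$ gives $V(h)\ge c_+-\frac\alpha4(\Lambda-h)=\frac12(c_++v)$. Hence
\[
\frac{\mathrm d}{\mathrm dt}\Big(h-\frac{2v}\alpha\Big)=(u-v)\Big(1-\frac{2\beta}{\alpha h^2}\Big)-2\big(V(h)-v\big)\le(c_+-v)-(c_+-v)=0 .
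\]
The last two sides are disjoint by the choice of $R$, so every corner is a transversal intersection of two sides. The vector field therefore lies in the tangent cone at each boundary point, and Nagumo's theorem \cite{nagumo} gives invariance. The lemma follows by induction on $i$, since the leader and the AVs have speeds in $\cW$.
\end{proof}

The same proof with $\cR$ in place of $\cW$ shows that AVs keeping a constant headway are admissible for every placement, once $\cW$ and $[a_{\min},a_{\max}]$ are wide enough.

We measure the strongest sustained acceleration of a vehicle by
\[
A_i=\sup_{t\le T}\|a_i\|_{L^2(t-1,t)},\qquad\text{so that}\quad A_i^2\le J_i\quad\text{and}\quad A_i\le\|a_i\|_\infty .
\]

\begin{lemma}[A driver with small acceleration is near equilibrium]\label{lem:eq}
For every HV and all $t\le T$,
\[
A_i\le C,\qquad |h_i(t)-H(v_i(t))|\le CA_i,\qquad\int_{t-1}^t|v_{i-1}-v_i|\le CA_i,
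\]
where $C$ depends only on $\alpha,\beta,V,\cW$.
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:inv}. With $e=V(h_i)-v_i$, equation \eqref{eq:hv} gives
\[
v_{i-1}-v_i=\frac{h_i^2}\beta(a_i-\alpha e),\qquad
\dot e=-\frac{\alpha h_i^2V'(h_i)}\beta\,e+\Big(\frac{h_i^2V'(h_i)}\beta-1\Big)a_i .
\]
By Lemma~\ref{lem:inv} the coefficients are bounded and the damping rate is bounded below. Since $e=0$ for $t\le0$, we get $|e|\le CA_i$. The other two bounds follow.
\end{proof}

We will twice use a standard fact about slowly varying systems. Let $\mathsf A(z)$ be a $C^1$ family of Hurwitz matrices over a compact interval. There are $\eps_1,C>0$ such that, if $|\dot z|\le\eps_1$ and $Z(0)=0$, then on any interval starting at $0$,
\begin{equation}\label{eq:slow}
|\dot Z-\mathsf A(z)Z|\le\eps_1|Z|+F\quad\Longrightarrow\quad\|Z\|_r\le C\|F\|_r\quad(r=2,\infty).
\end{equation}
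To see this, solve $\mathsf A^\top P+P\mathsf A=-I$. For small $\eps_1$, the function $n=(Z^\top P(z)Z)^{1/2}$ satisfies $\dot n\le-cn+CF$.

The next lemma shows that a logarithmically long run of HVs follows a slow signal closely, even when it is string unstable.

\begin{lemma}[Slow signals pass through a run of HVs]\label{lem:adia}
Fix constants $\Gamma,C_1,C_2,\dots$. There are $\eps_0,C>0$ such that the following holds for $\eps\le\eps_0$. Let $U\in C^\infty(\R;\cW)$ be constant for $t\le0$, with $|U^{(k)}|\le C_k\eps^k$ for $k\ge1$. Let $K\le\Gamma\log(1/\eps)$ HVs start in equilibrium behind a vehicle of speed $U$. Then for $1\le j\le K$ and all $t$,
\[
|h_j-H(U)|\le CK\eps,\qquad|a_j-\dot U|\le CK\eps^2 .
\]
If $U$ is also constant for $t\ge t_1$, then $\|a_j-\dot U\|_{L^2(0,\infty)}\le CK\eps^2\sqrt{t_1}$.
\end{lemma}
\begin{proof}
\emph{An approximate solution.} Put $v_{j,0}=U$ and $h_{j,0}=H(U)$. For smooth $F$, let $[F(h_j)]_k$ be the coefficient of $z^k$ in the formal Taylor expansion of $F(\sum_kz^kh_{j,k})$. For $k\ge1$ it equals $F'(H(U))h_{j,k}$ plus a sum of products $h_{j,k_1}\cdots h_{j,k_r}$, with $1\le k_1,\dots,k_r<k$ and $k_1+\dots+k_r=k$, multiplied by smooth functions of $U$. Since $V'>0$, the equations
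\[
v_{j,k}=-\sum_{i=1}^j\dot h_{i,k-1},\qquad
\alpha[V(h_j)]_k=\alpha v_{j,k}+\frac{\mathrm d}{\mathrm dt}\big(v_{j,k-1}+[\beta/h_j]_{k-1}\big)
\]
define $v_{j,k}$ and $h_{j,k}$ recursively for $k\ge1$. By induction on $k$, their time derivatives of order $r\ge0$ are bounded by $C_{k,r}(K\eps)^k\eps^r$. They vanish wherever $U$ is locally constant.

Fix an order $q$, and put $\hat h_j=\sum_{k\le q}h_{j,k}$ and $\hat v_j=\sum_{k\le q}v_{j,k}$, so that $\hat v_0=U$. By Taylor's formula these functions satisfy $\dot h_j=v_{j-1}-v_j$ and \eqref{eq:ar}, hence also \eqref{eq:hv}, up to residuals $R_j$ with $|R_j|\le C(q)(K\eps)^{q+1}$. The residuals also vanish wherever $U$ is locally constant.

\emph{The error.} Let $Z_j=(h_j-\hat h_j,v_j-\hat v_j)$ and $Z_0=0$. Then $Z_j(0)=0$. The matrix
\[
\mathsf A(U)=\begin{pmatrix}0&-1\\ \alpha V'(H(U))&-\alpha-\beta/H(U)^2\end{pmatrix}
\]
has negative trace and positive determinant. If $\eps$ is small in terms of $q$, then as long as all $|Z_j|\le\eps$,
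\[
|\dot Z_j-\mathsf A(U)Z_j|\le\eps_1|Z_j|+C|Z_{j-1}|+|R_j|,
\]
with $C$ independent of $q$. By \eqref{eq:slow}, $\|Z_j\|_r\le\Theta(\|Z_{j-1}\|_r+\|R_j\|_r)$ for some $\Theta\ge2$ that is \emph{independent of $q$}. Therefore
\[
\|Z_j\|_r\le2\Theta^K\max_i\|R_i\|_r\le2\eps^{-\Gamma\log\Theta}\max_i\|R_i\|_r .
\]
Choose $q\ge\Gamma\log\Theta+3$. For small $\eps$ we obtain $\|Z_j\|_\infty\le\eps^3$, so the condition $|Z_j|\le\eps$ never fails. If $U$ is constant after $t_1$, we also obtain $\|Z_j\|_2\le\eps^3\sqrt{t_1}$. The claims now follow from
\[
\hat h_j-H(U)=O(K\eps),\qquad\dot{\hat v}_j-\dot U=O(K\eps^2),\qquad|a_j-\dot{\hat v}_j|\le C(|Z_j|+|Z_{j-1}|+|R_j|).\qedhere
\]
\end{proof}

\section{Analysis of the optimal control problem}\label{sec:analysis}
\subsection{The threshold and the optimal cost}
For a transition, let $\cV$ be the closed interval between $v^-$ and $v^+$. Put $s=1$ if $v^+<v^-$ and $s=-1$ otherwise. We write $\osc g=\max_\cV g-\min_\cV g$.

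\begin{definition}[Critical rate and limit problem]
Let $s\hat H$ be the least concave majorant of $sH$ on $\cV$, and set
\[
\Delta=\max_\cV|\hat H-H|,\qquad p_c=\frac\Delta{\Delta+D}.
\]
Let $\cG$ be the cone of continuous nondecreasing functions $g$ on $\cV$ for which $sg$ is concave. With $g''$ the almost everywhere derivative of the monotone function $g'$, set
\begin{equation}\label{eq:kappa}
E(g)=\int_\cV\frac{\mathrm dv}{|g''(v)|},\qquad
\kappa(p)=\inf\big\{E(g):\ g\in\cG,\ \osc\big(g-(1-p)H\big)\le pD\big\}.
\end{equation}
\end{definition}

One should think of $g(v)$ as the mean headway of the mixed platoon at speed $v$. The HVs contribute $(1-p)H(v)$, and the AVs contribute a term that can vary by $pD$. Concavity of $sg$ means that the wave spreads out as it travels upstream.

\begin{theorem}[Sharp threshold and asymptotic optimal cost]\label{thm:main}
Let the leader be a transition, and let $T_L\in(0,\infty]$ satisfy $T_L/L\to\infty$.
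\begin{enumerate}
\item[(i)] Let $p>p_c$ and fix an arrangement of rate $p$. Then $0<\kappa(p)<\infty$, and there is $m_0\ge1$ such that for every fixed escort $m\ge m_0$,
\[
\lim_{L\to\infty}\frac{J^*(L,T_L)}{\log L}=\kappa(p).
\]
The lower limit is at least $\kappa(p)$ for every fixed $m\ge0$.
\item[(ii)] Let $p=p_c>0$ and $T_L\ge L^{4/3}$. For every arrangement of rate $p$ and every fixed escort, $J^*(L,T_L)\ge cL^{1/3}$ for large $L$.
\item[(iii)] Let $0\le p<p_c$ and let $L$ be large. For every placement of at most $pL$ AVs and every admissible motion, at least $c(p_c-p)L$ HVs have $A_i\ge c(p_c-p)$, and
\[
J\ge c(p_c-p)^2L .
\]
Here $c$ depends only on $\alpha,\beta,V,\cW$ and $D$.
\end{enumerate}
\end{theorem}

The second theorem concerns leaders that may oscillate forever. Put
\[
\Delta_\cR=\min_{\tau\in\R}\ \max_{v,v'\in\cR}\big|H(v)-H(v')-\tau(v-v')\big|,\qquad p_\cR=\frac{\Delta_\cR}{\Delta_\cR+D}.
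\]
Thus $\Delta_\cR$ is twice the uniform distance of $H$ from the affine functions on $\cR$.

\begin{theorem}[One causal policy for all leaders]\label{thm:all}
Let $p>p_\cR$ and fix an arrangement of rate $p$. For every sufficiently large fixed escort there is a policy, in which each AV uses only the leader's past trajectory, with the following property. For every leader satisfying Assumption~\ref{ass:leader} and every $L$, the resulting motion is admissible on $[0,\infty)$ and
\[
\|a_i\|_{L^\infty(0,\infty)}\le C/i\qquad(1\le i\le L),
\]
with $C$ independent of the leader. In particular $J^*(L,T)\le CT$ uniformly in $L$.

If $p<p_\cR$, then Theorem~\ref{thm:main}(iii) applies to every transition between the endpoints of $\cR$ in at least one of the two directions. In that case no control makes the accelerations tend to zero along the platoon, even with full preview.
\end{theorem}

\subsection{The limit problem}
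For three points $u_1<u_2<u_3$ of $\cV$ define
\[
Q(g)=s\Big(g(u_2)-\frac{u_3-u_2}{u_3-u_1}\,g(u_1)-\frac{u_2-u_1}{u_3-u_1}\,g(u_3)\Big).
\]
Then $|Q(g)|\le\osc g$, and $Q\ge0$ on $\cG$. Since an envelope is formed from chords, $\Delta$ is the supremum of $-Q(H)$ over all triples. If $\Delta>0$, we fix a triple with $Q(H)=-\Delta$. Otherwise we fix any triple.

Let $k\ge0$ be the Dirichlet Green function of $[u_1,u_3]$ with pole $u_2$. For $g\in\cG$ we have $Q(g)\ge\int k|g''|$. If $E(g)<\infty$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:QE}
Q(g)\,E(g)\ge\Big(\int\sqrt k\Big)^2>0 .
\end{equation}

\begin{lemma}[Properties of $\kappa$]\label{lem:kappa}
Let $\cE(p,\mu)$ be the infimum in \eqref{eq:kappa} with $pD$ replaced by $\mu$. For $p>p_c$, the function $\cE(p,\cdot)$ is continuous at $pD$. The function $\kappa$ is finite, positive and convex on $(p_c,1]$. If $\Delta>0$, then $c\le(p-p_c)\kappa(p)\le C$ on this interval.
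\end{lemma}
\begin{proof}
On $\cG$ the map $g\mapsto|g''|=-sg''$ is linear, so $E$ is convex. The constraint is jointly convex in $(g,p,\mu)$. Hence $\cE$ and $\kappa$ are convex.

We have $\hat H\in\cG$ because $H$ is increasing, and $\osc(\hat H-H)\le\Delta$. Fix a quadratic $g_*\in\cG$ with $g_*''\neq0$ and $\osc g_*=1$. For $\mu>(1-p)\Delta$, the competitor $(1-p)\hat H+(\mu-(1-p)\Delta)g_*$ shows that
\[
\cE(p,\mu)\le\frac{E(g_*)}{\mu-(1-p)\Delta}.
\]
Since
\begin{equation}\label{eq:excess}
pD-(1-p)\Delta=(D+\Delta)(p-p_c),
\end{equation}
this gives the upper bound. It also gives continuity, because a finite convex function on an open interval is continuous. Finally, every competitor in \eqref{eq:kappa} has $Q(g)\le pD+(1-p)Q(H)$. Positivity and the lower bound follow from \eqref{eq:QE}.
\end{proof}

\subsection{The headway budget}
The Legendre transform of a trajectory indexes it by speed instead of time. In this variable a smoothly moving HV adds approximately $l+H$, while an AV adds a function of oscillation at most $D$.

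\begin{lemma}[Headway budget]\label{lem:budget}
Let the leader be a transition. There is $C_0$ such that the following holds if $T<\infty$ and $\delta:=C_0L/T\le\frac12$. Take any placement, any admissible motion and $n\le L$. Let $y=x_n$, or more generally let $y\in W^{2,\infty}_{\mathrm{loc}}$ satisfy $|y-x_n|\le V_\infty$, with $\dot y=v^-$ for $t\le0$. Then there is $g\in\cG$ with
\begin{align}
(1-\delta)^3E(g)&\le\int_0^T\ddot y^2\dd t,\label{eq:b1}\\
\osc(g-N_nH)&\le M_nD+C_{\mathrm h}\sum_{i\in\Ih,\ i\le n}A_i+C(1+\delta n).\label{eq:b2}
\end{align}
The constant $C_{\mathrm h}$ depends only on $\alpha,\beta,V,\cW$.
\end{lemma}
\begin{proof}
\emph{Step 1: the transform.} Let $\pi(v)=v^-+(1-\delta)(v-v^-)$. For $x\in\{y,x_0,\dots,x_L\}$ and $v\in\pi(\cV)$ put
\[
G_x(v)=s\min_{t\le T}s\big(vt-x(t)\big).
\]
The minimized function is nonincreasing for $t\le0$, so the minimum may be taken over $[0,T]$. Thus $G_x$ is continuous and nondecreasing, and $sG_x$ is concave.

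All headways are bounded by Lemma~\ref{lem:inv} and \eqref{eq:con}, so $|x(t)-v^+t|\le CL$ on $[0,T]$. Hence
\[
s\big(vt-x(t)\big)\ge\delta|\cV|\,t-CL,
\]
while the value at $t=0$ is at most $CL$. If $C_0$ is large, there is therefore a minimizer $t_x(v)\in[0,T-1]$. It satisfies $\dot x(t_x(v))=v$, so $t_x$ is injective. Moreover $st_x(v)$ is a supergradient of $sG_x$ at $v$. Hence $t_x$ is strictly monotone, and $G_x'=t_x$ almost everywhere.

\emph{Step 2: the cost.} For $\theta>0$ let $I_v$ be the interval between $t_y(v)$ and $t_y(v+\theta)$. The speed changes by $\theta$ across it, so $\theta^2\le|I_v|\int_{I_v}\ddot y^2$. A given time belongs to $I_v$ for a set of $v$ of measure at most $\theta$. Integrating over those $v$ with $v,v+\theta\in\pi(\cV)$ gives $\int\theta|I_v|^{-1}\dd v\le\int_0^T\ddot y^2$. By Fatou's lemma as $\theta\to0$,
\[
\int_{\pi(\cV)}\frac{\mathrm dv}{|G_y''(v)|}\le\int_0^T\ddot y^2\dd t .
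\]
This is \eqref{eq:b1} for $g=G_y\circ\pi$.

\emph{Step 3: one vehicle.} Write $G_i,t_i$ for $G_{x_i},t_{x_i}$. Test each of the two minima at the other's minimizer. This shows that $G_i(v)-G_{i-1}(v)-l$ lies between $h_i(t_i(v))$ and $h_i(t_{i-1}(v))$. For an AV it therefore lies in $[\ds,d_{\max}]$.

Let $i$ be an HV. At time $t_i(v)$ its speed is $v$, so $|h_i-H(v)|\le CA_i$ there by Lemma~\ref{lem:eq}. Now put $t^*=t_{i-1}(v)$. By minimality, $v$ lies between the means of $v_{i-1}$ over $(t^*-1,t^*)$ and over $(t^*,t^*+1)$. By Lemma~\ref{lem:eq} and the definition of $A_i$, both means are within $CA_i$ of $v_i(t^*)$. Thus $|v_i(t^*)-v|\le CA_i$, and so $|h_i(t^*)-H(v)|\le CA_i$. We conclude that
\[
|G_i-G_{i-1}-l-H|\le CA_i\qquad\text{on }\pi(\cV).
\]

\emph{Step 4: summation.} We have $|G_0|\le\sup_{t\ge0}|x_\ell(t)-v^+t|$, $|G_y-G_n|\le V_\infty$ and $|H\circ\pi-H|\le C\delta$. Summing Step 3 over $i\le n$ gives \eqref{eq:b2}.
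\end{proof}

\subsection{Lower bounds}
Shortening the horizon can only decrease $J_i$ and $A_i$. In this subsection we may therefore take $T=\min\{T_L,L^2\}$. Then $T$ is finite and $\delta\to0$.

\begin{corollary}[Cost of a single vehicle]\label{cor:single}
Let the leader be a transition and let $T_L/L\to\infty$. Fix an arrangement of rate $p>p_c$, an escort and a constant $C'$. There are numbers $\kappa_L\to\kappa(p)$ with the following property. If an admissible motion has $J\le C'\log L$, if $(\log L)^2\le n\le L$, and if $y$ is as in Lemma~\ref{lem:budget}, then $\int_0^{T_L}\ddot y^2\ge\kappa_L/n$.
\end{corollary}
\begin{proof}
Uniformly in such $n$ we have $\sum_{i\le n}A_i\le\sqrt{nJ}=o(n)$ and $M_n=pn+o(n)$. Thus \eqref{eq:b2} gives $\osc(g/n-(1-p)H)\le pD+o(1)$. By Lemma~\ref{lem:kappa}, $nE(g)=E(g/n)\ge\kappa(p)-o(1)$. Now apply \eqref{eq:b1}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
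(i) It suffices to consider motions with $J\le(\kappa(p)+1)\log L$. Summing Corollary~\ref{cor:single} over $n$ gives $J\ge\kappa_L(\log L-2\log\log L-1)$.

In the other two cases $\Delta>0$. Let $g_n$ be given by Lemma~\ref{lem:budget} for $y=x_n$. Since $Q(H)=-\Delta$,
\begin{equation}\label{eq:master}
0\le Q(g_n)\le M_nD-N_n\Delta+C_{\mathrm h}\sum_{i\in\Ih,\ i\le n}A_i+C(1+\delta n).
\end{equation}

(ii) Here $M_nD-N_n\Delta$ and $\delta n$ are $O(L^{2/3})$, so $Q(g_n)\le C(L^{2/3}+\sqrt{LJ})$. If $J\le L^{1/3}$, then \eqref{eq:QE} and \eqref{eq:b1} give $J_n\ge cL^{-2/3}$ for every $n\le L$. In either case $J\ge cL^{1/3}$.

(iii) Take $n=L$ in \eqref{eq:master} and use \eqref{eq:excess}. For large $L$,
\[
\sum_{i\in\Ih}A_i\ge2c'(p_c-p)L,\qquad c'=\frac D{4C_{\mathrm h}} .
\]
The HVs with $A_i<c'(p_c-p)$ contribute at most half of the right side. Each of the others contributes at most $C$, by Lemma~\ref{lem:eq}. This gives the count. Finally, $J\ge L^{-1}(\sum_{i\in\Ih}A_i)^2$.
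\end{proof}

\section{Realization of the Controls}\label{sec:real}
We first design a motion in which the vehicle index is a continuous variable $\nu$. We then show that the AVs can make the actual platoon follow it. Fix an arrangement of rate $p$.

\subsection{From a plan to a platoon}
\begin{definition}[Plans]
For a smooth function $Y(\nu,t)$ on $[1,\infty)\times\R$, define its speed, mean headway and AV headway by
\[
w=\partial_tY,\qquad S=-\partial_\nu Y-l,\qquad d=\frac{S-(1-p)H(w)}p .
\]
We call $Y$ a \emph{plan} if there are constants $C_k$, $\bar\nu$ and $\eta>0$ such that
\begin{enumerate}
\item[(P1)] $w\in\cR$ everywhere, and $w=v^-$ for $t\le0$;
\item[(P2)] $|\partial_\nu^j\partial_t^kw|+|\partial_\nu^j\partial_t^kS|\le C_k\nu^{-j-k}$ for $j\in\{0,1\}$ and $k\ge0$;
\item[(P3)] $\ds+\eta\le d\le d_{\max}-\eta$ for $\nu\ge\bar\nu$.
\end{enumerate}
\end{definition}

Give vehicle $m+n$ the \emph{label} $n$, so that the last escort vehicle has label $0$. Let $\nu_0\ge2$ and $c_0\in\R$. Put $\nu_n=\nu_0+n$ and $f=d-H(w)$. The AV with label $n$ is assigned the trajectory
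\begin{equation}\label{eq:X}
X_n(t)=Y(\nu_n,t)-B_nf(\nu_n,t)-c_0 .
\end{equation}
The second term compensates for the surplus $B_n$ of AVs up to label $n$.

\begin{lemma}[One block of the platoon]\label{lem:block}
There is $\nu_*$, depending on the plan only through its constants and not on $\nu_0$, such that the following holds. Let $n<n'$ be the labels of consecutive AVs, with $\nu:=\nu_n\ge\nu_*$. Suppose that they follow \eqref{eq:X} and that the HVs between them start in equilibrium. Then AV $n'$ starts at speed $v^-$ and satisfies \eqref{eq:con} for all $t$. Every vehicle with label in $(n,n']$ has acceleration $|a|\le C/\nu$.

If in addition the plan has $w(\nu',t)=v^+$ for all $\nu'$ and $t\ge C\nu'$, then each of these vehicles satisfies
\begin{equation}\label{eq:L2}
\|a-\partial_tw(\nu,\cdot)\|_{L^2(0,\infty)}\le C\nu^{-5/6}.
\end{equation}
\end{lemma}
\begin{proof}
The block contains $K=n'-n-1\le\Gamma\log\nu$ HVs. The function $f$ obeys bounds of the form (P2), and $|B_k|\le C\nu^{2/3}$ for $n\le k\le n'$. For these $k$ it follows that
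\begin{equation}\label{eq:Xk}
\dot X_k=w(\nu,t)+O(\nu^{-1/3}),\qquad\ddot X_k=\partial_tw(\nu,t)+O(\nu^{-4/3}),\qquad|\partial_t^j\dot X_k|\le C_j'\nu^{-j}.
\end{equation}
So the speed and acceleration constraints hold for large $\nu$. Since $\partial_tS=-\partial_\nu w$, we have $\partial_tf=0$ wherever $w$ is locally constant. Thus $\dot X_k=v^-$ for $t\le0$. Under the additional hypothesis, also $\dot X_k=v^+$ for $t\ge C\nu$.

Apply Lemma~\ref{lem:adia} with $U=\dot X_n$ and $\eps=1/\nu$. Together with \eqref{eq:Xk}, it gives the acceleration bound and \eqref{eq:L2}. It also shows that each HV in the block has headway $H(w(\nu,t))+O(\nu^{-1/3})$.

It remains to bound the headway of AV $n'$. We have $S=H(w)+pf$ and $B_k-B_{k-1}=\omega_k-p$. With all functions evaluated at $(\nu,t)$, we get for $n<k\le n'$
\[
X_{k-1}-X_k=l+S+(\omega_k-p)f+O(\nu^{-1/3})=l+H(w)+\omega_kf+O(\nu^{-1/3}).
\]
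Sum over $k$, and subtract $K+1$ vehicle lengths and the $K$ human headways. The headway of AV $n'$ is then
\[
H(w)+f+O\big((K+1)\nu^{-1/3}\big)=d+O(\nu^{-1/3}\log\nu),
\]
and (P3) completes the proof.
\end{proof}

\subsection{Averaging the leader's past}\label{sec:avg}
For a probability density $\rho\in C_c^\infty((0,\infty))$ and $\gamma\in\R$, let
\begin{equation}\label{eq:Y}
Y(\nu,t)=\int\rho(\sigma)\,x_\ell(t-\nu\sigma)\dd\sigma-\nu(l+\gamma).
\end{equation}
Then
\begin{equation}\label{eq:wS}
w=\int\rho(\sigma)\,v_\ell(t-\nu\sigma)\dd\sigma,\qquad S=\gamma+\int\sigma\rho(\sigma)\,v_\ell(t-\nu\sigma)\dd\sigma .
\end{equation}
Property (P1) is immediate. After the substitution $t'=t-\nu\sigma$ all derivatives fall on the kernel, so (P2) holds with constants independent of the leader.

Suppose that (P3) holds as well, and fix $\nu_0=\max\{2,\nu_*\}$. The escort connects the leader to the plan as follows. The function $\bar x(t)=\int\rho(\sigma)x_\ell(t-\nu_0\sigma)\dd\sigma$ satisfies $|x_\ell-\bar x|\le C\nu_0$. With $\bar d=(\ds+d_{\max})/2$, set
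\begin{equation}\label{eq:escort}
x_j=\Big(1-\frac jm\Big)x_\ell+\frac jm\,\bar x-j(l+\bar d),\qquad1\le j\le m .
\end{equation}
These vehicles have headway $\bar d+(x_\ell-\bar x)/m$, and their speeds and accelerations are averages of the leader's. They satisfy \eqref{eq:con} once $m\ge2C\nu_0/D$. Choose $c_0$ so that $X_0=x_m$. By Lemma~\ref{lem:block}, \eqref{eq:escort} and \eqref{eq:X} define an admissible motion for all $L$ and $T$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\tau$ attain $\Delta_\cR$. By Chebyshev's alternation theorem, $H(v)-\tau v$ takes its extreme values on $\cR$ alternately at three points $u_1<u_2<u_3$. Thus $\tau$ is the slope of a chord of $H$, so $\tau>0$, and $|Q(H)|=\Delta_\cR$ for this triple. For one of the two directions of transition across $\cR$ we therefore have $\Delta\ge\Delta_\cR$, that is, $p_c\ge p_\cR$. This proves the second assertion.

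Let $p>p_\cR$, and choose $\eps>0$ with $(1-p)\Delta_\cR+\eps V_\infty<pD$. Take $\rho$ supported in $((1-p)\tau,(1-p)\tau+\eps)$. By \eqref{eq:wS},
\[
pd\in\gamma-(1-p)\big(H(w)-\tau w\big)+[0,\eps V_\infty].
\]
So $pd-\gamma$ stays in an interval of length less than $pD$ that does not depend on the leader. A suitable $\gamma$ gives (P3). The construction above uses only past values of $x_\ell$, and Lemma~\ref{lem:block} gives $|a_i|\le C/i$.
\end{proof}

\subsection{Attaining the constant}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(i)]
\emph{Step 1: strict competitors.} Let $\cG^\circ$ be the convex set of Lipschitz $g\in\cG$ with $E(g)<\infty$ and
\[
p\ds+\eta(g)\le g-(1-p)H\le pd_{\max}-\eta(g)\qquad\text{for some }\eta(g)>0 .
\]
We claim that $\inf_{\cG^\circ}E=\kappa(p)$. By the continuity in Lemma~\ref{lem:kappa}, there are nearly optimal $g$ with $\osc(g-(1-p)H)<pD$. Compose such a $g$ with the contraction of $\cV$ about its midpoint with ratio $1-\eps$. The result is Lipschitz and uniformly close to $g$, and $E$ grows by a factor of at most $(1-\eps)^{-3}$. For small $\eps$, adding a constant places it in $\cG^\circ$.

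\emph{Step 2: a kernel for each competitor.} Fix a probability density $\chi\in C_c^\infty((0,1))$. For $g\in\cG^\circ$ put $b=\eta(g)/(2|\cV|)$, and use \eqref{eq:Y} with
\[
\rho(\sigma)=\frac1{b|\cV|}\int_\cV\chi\Big(\frac{\sigma-g'(v)}b\Big)\dd v,\qquad\gamma=g(v^-)-v^-\int\sigma\rho(\sigma)\dd\sigma .
\]
Let $\xi=t/\nu$ and $u(\xi)=v^-+(v^+-v^-)\int_{-\infty}^\xi\rho$. The leader's speed differs from a step function only on a bounded interval. Hence \eqref{eq:wS} gives, uniformly in $t$,
\begin{gather*}
w=u(\xi)+O(\nu^{-1}),\qquad\partial_tw=\nu^{-1}u'(\xi)+O(\nu^{-2}),\\
S=g(v^-)+(v^+-v^-)\int_{-\infty}^\xi\sigma\rho(\sigma)\dd\sigma+O(\nu^{-1}).
\end{gather*}
Also $w=v^+$ for $t\ge C\nu$.

The function $z\mapsto g'(v^-+z(v^+-v^-))$ is nondecreasing on $(0,1)$. It is therefore the quantile function of $g'(v)$ when $v$ is uniform on $\cV$. The density $\rho$ arises by adding a random variable with values in $(0,b)$, so its quantile function differs from this one by at most $b$. Writing the last integral in terms of quantiles yields
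\[
|S-g(u(\xi))|\le b|\cV|+O(\nu^{-1}).
\]
Thus $pd$ is within $\eta(g)/2+O(\nu^{-1})$ of $g(u)-(1-p)H(u)$, and (P3) holds.

\emph{Step 3: its cost.} Put $F(\sigma)=\int\chi(z)\rho(\sigma+bz)\dd z$, so that $\|F\|_2\le\|\rho\|_2$. Since $g'$ is monotone, $\int_\cV F(g')^2|g''|\le\|F\|_2^2$. Therefore
\[
|\cV|\,\|\rho\|_2^2=\int_\cV F(g'(v))\dd v\le\|\rho\|_2\,E(g)^{1/2}.
\]
This says that $\|u'\|_2^2=|\cV|^2\|\rho\|_2^2\le E(g)$. Consequently,
\begin{equation}\label{eq:cost}
\|\partial_tw(\nu,\cdot)\|_2^2\le\frac{E(g)+o(1)}\nu\qquad(\nu\to\infty).
\end{equation}

\emph{Step 4: one escort for all competitors.} Fix $g_0\in\cG^\circ$ with plan $Y_0$. Let $\nu_0$ and the required escort size $m_0$ be those of Section~\ref{sec:avg} for this plan.

Let $g_1\in\cG^\circ$ be arbitrary. Interpolate $g$ and $\eta(g)$ linearly between $g_0$ and $g_1$ with a parameter $\theta\in[0,1]$. Step 2 gives plans $Y_\theta$ with uniform constants. Their kernels $\rho_\theta(\sigma)$ are smooth in $(\theta,\sigma)$ and supported in one compact set. Let $\vartheta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
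\[
Y(\nu,t)=Y_{\theta(\nu)}(\nu,t),\qquad\theta(\nu)=\vartheta\big(\eps\log(\nu/\tilde\nu)\big).
\]
The function $\psi_\theta(\sigma)=\int_0^\sigma\partial_\theta\rho_\theta$ is smooth and compactly supported. An integration by parts shows that the variation of $\theta$ adds to $S$ the term
\[
-\nu\theta'(\nu)\Big(\int\psi_\theta(\sigma)\,v_\ell(t-\nu\sigma)\dd\sigma-\partial_\theta\gamma_\theta\Big).
\]
This term is $O(\eps)$ and obeys (P2), uniformly in $\tilde\nu$. For small fixed $\eps$, $Y$ is therefore a plan whose constants do not depend on $\tilde\nu$. Let $\nu_{**}$ be its threshold in Lemma~\ref{lem:block}.

Choose $\tilde\nu>\nu_0$ so large that every block beginning below $\nu_{**}$ ends below $\tilde\nu$. On these blocks $Y=Y_0$, and Lemma~\ref{lem:block} applies with the plan $Y_0$. On all other blocks it applies with $Y$. So \eqref{eq:X}, together with the escort built for $Y_0$, is admissible for every $m\ge m_0$.

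Every $J_i$ is finite for $T=\infty$, and $Y=Y_1$ for large $\nu$. By \eqref{eq:L2} and \eqref{eq:cost},
\begin{equation}\label{eq:up}
J_i\le\frac{E(g_1)+o(1)}i\qquad(i\to\infty).
\end{equation}
Hence $\limsup J^*(L,T_L)/\log L\le E(g_1)$. Taking the infimum over $g_1$ completes the proof.
\end{proof}

\section{Problem Instances}\label{sec:inst}
\subsection{Penetration Rate of AVs}
By Lemma~\ref{lem:kappa}, $\kappa$ is convex, so each increase of $p$ gains no more than the preceding increase of the same size. This is a large-platoon counterpart of the diminishing returns computed in \cite{source}. Three cases can be made explicit.

\paragraph{Small waves.} If $\cR$ has midpoint $v$ and small length, Taylor's formula gives $\Delta_\cR=\frac18|H''(v)|\,|\cR|^2+O(|\cR|^3)$. Where $H''\ne0$, the critical rate is thus quadratic in the amplitude of the wave.

\paragraph{The hyperbolic tangent.} For the optimal velocity function of \cite{source}, $H=d_{\mathrm s}+\operatorname{artanh}z$ with $z$ affine in $v$. Suppose that $d_{\mathrm s}>\operatorname{artanh}0.9$, and let $\cR$ correspond to $|z|\le0.9$. This is roughly $5\%$ to $95\%$ of the maximal speed. Solving the alternation condition numerically gives $\Delta_\cR\approx0.35$\,m. With $D=115$\,m as in \cite{source}, $p_\cR\approx0.3\%$. Stretching the headway axis of $V$ tenfold gives about $2.9\%$. These rates are asymptotic, and the escort needed at such low rates may be very large.

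\paragraph{Affine headway.} If $H$ has constant slope $\tau$ on $\cV$, then $p_c=0$. Apply \eqref{eq:QE} with the endpoints and the midpoint of $\cV$, for which $\int\sqrt k=|\cV|^{3/2}/3$. Equality holds when $g-(1-p)H$ is symmetric and $|g''|$ is proportional to $k^{-1/2}$. This $g$ is nondecreasing if $(1-p)\tau|\cV|\ge6pD$. Under that condition,
\[
\kappa(p)=\frac{|v^+-v^-|^3}{9pD}.
\]

\subsection{Greedy Optimization}
The greedy problem of \cite{source} minimizes $J_{\mathrm a}=\sum_{i\in\Ia}J_i$ over the same admissible motions. In this subsection $\|\cdot\|$ is the norm of $L^2(0,T)$.

\begin{lemma}[Response of one HV]\label{lem:gain}
Every HV satisfies $\|a_i\|\le C\|a_{i-1}\|$. If $\|a_{i-1}\|$ is sufficiently small, then for every $\varphi\in H^1(0,T)$ with $\varphi(0)=0$,
\[
\|a_i-\varphi\|\le C\big(\|a_{i-1}-\varphi\|+\|\dot\varphi\|+\|a_{i-1}\|\,\|\varphi\|\big).
\]
\end{lemma}
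\begin{proof}
Write $h=h_i$, $u=v_{i-1}$, $r=\dot h$, $e=V(h)-u$ and $k=\alpha+\beta/h^2$. Then $a_i=\alpha e+kr$, and
\[
\dot e=V'(h)r-\dot u,\qquad\dot r=\dot u-\alpha e-kr .
\]
By Lemma~\ref{lem:inv}, $z=h-H(u)$ has the sign of $e$ and comparable size. For small fixed $\eps$, the function
\[
\Phi=\tfrac12r^2+\alpha\int_{H(u)}^h\big(V(h')-u\big)\dd h'+\eps rz
\]
is comparable to $r^2+e^2$, vanishes at $t=0$, and satisfies
\[
\dot\Phi=-(k-\eps)r^2-\eps\alpha ez-\eps krz+O\big(|\dot u|(|r|+|z|)\big)\le-c(r^2+e^2)+C\dot u^2 .
\]
Integration gives $\|a_i\|+\|r\|_\infty\le C\|a_{i-1}\|$.

For the second claim put $r_0=\varphi/V'(h)$, $e_0=(\varphi-kr_0)/\alpha$ and $Z=(e-e_0,r-r_0)$. Then $Z(0)=0$, $a_i-\varphi=\alpha Z_1+kZ_2$, and
\[
\dot Z=\begin{pmatrix}0&V'(h)\\-\alpha&-k\end{pmatrix}Z+O\big(|a_{i-1}-\varphi|+|\dot\varphi|+|r\varphi|\big).
\]
The matrix is Hurwitz and $|\dot h|\le C\|a_{i-1}\|$ is small, so \eqref{eq:slow} applies.
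\end{proof}

\begin{theorem}[Greedy control is asymptotically optimal]
In the setting of Theorem~\ref{thm:main}(i), let $m\ge m_0$, and suppose that the runs of consecutive HVs have bounded length. Then every sequence of admissible motions with $J_{\mathrm a}\le\inf J_{\mathrm a}+o(\log L)$ satisfies $J/J^*(L,T_L)\to1$.
\end{theorem}
\begin{proof}
Write $\kappa=\kappa(p)$. Partial summation gives $\sum_{i\in\Ia,\,i\le n}1/i=p\log n+O(1)$. By \eqref{eq:up}, our motions therefore have $J_{\mathrm a}\le(p\kappa+o(1))\log L$. By Lemma~\ref{lem:gain}, $J\le CJ_{\mathrm a}$, so Corollary~\ref{cor:single} applies.

For an AV $n$, solve $\dot y+y=x_n$ with $y=x_n-v^-$ for $t\le0$. Then $|y-x_n|=|\dot y|\le V_\infty$. The function $\varphi_n=\ddot y$ satisfies $\dot\varphi_n+\varphi_n=a_n$ and $\varphi_n(0)=0$, whence
\[
J_n\ge\|\varphi_n\|^2+\|\dot\varphi_n\|^2 .
\]
Put $\zeta_n=J_n-\kappa_L/n$ if $n\ge(\log L)^2$, and $\zeta_n=J_n$ otherwise. Corollary~\ref{cor:single}, applied to $y$, gives $\|\dot\varphi_n\|^2\le\zeta_n$. The bound on $J_{\mathrm a}$ gives $\sum_{n\in\Ia}\zeta_n=o(\log L)$.

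If $n<(\log L)^2$ or $J_n>2\kappa/n$, then $J_n\le3\zeta_n$ for large $L$. By Lemma~\ref{lem:gain}, these AVs and the runs behind them cost $o(\log L)$ in total.

For any other AV, apply Lemma~\ref{lem:gain} with $\varphi=\varphi_n$ successively along the run behind it, starting from $a_n-\varphi_n=\dot\varphi_n$. The AV and each vehicle $i$ of the run satisfy $\|a_i-\varphi_n\|\le C(\sqrt{\zeta_n}+1/n)$. Hence
\[
J_i\le\frac{\kappa_L}n+C\Big(\zeta_n+\sqrt{\zeta_n/n}+n^{-3/2}\Big).
\]
By the Cauchy--Schwarz inequality, $\sum_n\sqrt{\zeta_n/n}=o(\log L)$. Since $i-n$ is bounded, summation gives $J\le(\kappa+o(1))\log L$. Theorem~\ref{thm:main}(i) completes the proof.
\end{proof}

\subsection{Conclusion}
In the setting of Section~\ref{sec:setup}, passing a change of speed smoothly through one human driver uses up $\Delta$ units of headway, and each AV supplies $D$. This balance fixes the critical penetration rate. Above it, for the arrangements and escorts considered here, the convex problem \eqref{eq:kappa} gives the optimal cost to leading order. Neither preview nor string stability moves the threshold.

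Some questions remain open. For $p\le p_c$ we have only lower bounds, and string instability may make the true cost larger. We have not estimated the escort size or shown that an escort is necessary. Our lower bounds use the speed window $\cW$. Our policies require identical drivers, knowledge of $H$ and of the placement, and a broadcast of the leader's trajectory. It would be of particular interest to know whether AVs that sense only their predecessor can reach the same threshold.

\begin{thebibliography}{99}
\bibitem{source} A. Alanqary, A. M. Bayen, X. Gong, A. Gollakota, A. Keimer, and A. Pandian. Optimal control of ODE car-following models: applications to mixed-autonomy platoon control via coupled autonomous vehicles. arXiv:2508.19417, 2025.
\bibitem{aw} A. Aw, A. Klar, T. Materne, and M. Rascle. Derivation of continuum traffic flow models from microscopic follow-the-leader models. \emph{SIAM J. Appl. Math.}, 63, 2002.
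\bibitem{bt1} M. Bahavarnia and A. F. Taha. How many autonomous vehicles are required to stabilize traffic flow? arXiv:2408.11212, 2024.
\bibitem{bt2} M. Bahavarnia and A. F. Taha. Stabilizing traffic flow via autonomous vehicles: a less conservative approach. arXiv:2609.08218, 2026.
\bibitem{cao} F. Cao, X. Gong, and A. Keimer. Analysis of the long-term behavior of the ``Bando--follow-the-leader'' car-following model. arXiv:2603.00300, 2026.
\bibitem{cui} S. Cui, B. Seibold, R. Stern, and D. B. Work. Stabilizing traffic flow via a single autonomous vehicle: possibilities and limitations. \emph{IEEE Intelligent Vehicles Symposium}, 2017.
\bibitem{daganzo} C. F. Daganzo. A variational formulation of kinematic waves: basic theory and complex boundary conditions. \emph{Transp. Res. B}, 39, 2005.
\bibitem{fu} Z. Fu et al. Cooperative driving for speed harmonization in mixed-traffic environments. \emph{IEEE Intelligent Vehicles Symposium}, 2023.
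\bibitem{gong} X. Gong and A. Keimer. On the well-posedness of the ``Bando-follow the leader'' car following model and a time-delayed version. \emph{Netw. Heterog. Media}, 18, 2023.
\bibitem{grenier} E. Grenier. On the nonlinear instability of Euler and Prandtl equations. \emph{Comm. Pure Appl. Math.}, 53, 2000.
\bibitem{hpt} A. Hayat, B. Piccoli, and S. Truong. Dissipation of traffic jams using a single autonomous vehicle on a ring road. \emph{SIAM J. Appl. Math.}, 83, 2023.
\bibitem{hpx} A. Hayat, B. Piccoli, and S. Xiang. Stability of multi-population traffic flows. \emph{Netw. Heterog. Media}, 18, 2023.
\bibitem{kt} R. Korbmacher and A. Tordeux. Breaking behavioral uniformity in traffic flow: analytical derivation and numerical verification of optimal cooperative buffering. arXiv:2610.11557, 2026.
\bibitem{molnar} T. G. Moln\'ar and G. Orosz. Destroying phantom jams with connectivity and automation: nonlinear dynamics and control of mixed traffic. \emph{Transp. Sci.}, 2024.
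\bibitem{nagumo} M. Nagumo. \"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen. \emph{Proc. Phys.-Math. Soc. Japan}, 24, 1942.
\bibitem{newell} G. F. Newell. A simplified car-following theory: a lower order model. \emph{Transp. Res. B}, 36, 2002.
\bibitem{oleinik} O. A. Oleinik. Uniqueness and stability of the generalized solution of the Cauchy problem for a quasi-linear equation. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem{seiler} P. Seiler, A. Pant, and K. Hedrick. Disturbance propagation in vehicle strings. \emph{IEEE Trans. Automat. Control}, 49, 2004.
\bibitem{stern} R. E. Stern et al. Dissipation of stop-and-go waves via control of autonomous vehicles: field experiments. \emph{Transp. Res. C}, 89, 2018.
\bibitem{sugiyama} Y. Sugiyama et al. Traffic jams without bottlenecks: experimental evidence for the physical mechanism of the formation of a jam. \emph{New J. Phys.}, 10, 2008.
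\bibitem{wu} C. Wu, A. M. Bayen, and A. Mehta. Stabilizing traffic with autonomous vehicles. \emph{IEEE International Conference on Robotics and Automation}, 2018.
\bibitem{zheng} Y. Zheng, J. Wang, and K. Li. Smoothing traffic flow via control of autonomous vehicles. \emph{IEEE Internet Things J.}, 7, 2020.
\end{thebibliography}
\end{document}
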